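# Optimal Global Causal Discovery from Local Tests for Linear and Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An identifiable additive noise model determines its causal graph, but existing test-based algorithms for the general model need at least quadratically many tests and regress on almost all $d$ variables. We determine how much of this cost is necessary. For linear non-Gaussian models, $\Theta(d\log d)$ bivariate independence tests are necessary and sufficient to find the hierarchical sort. For general models with in-degree at most a constant $q$, suppose each residual test may compare its target with at most $k$ variables, where $2q\le k<d$. We show that the sort and the graph then cost $\Theta\big(d(d/k)^q+d\log d\big)$ tests. In particular, regressions on $q$ covariates suffice. For compact nonparametric classes of identifiable mechanisms, we deduce that $O(\log d)$ samples suffice in polynomial time, which is optimal. None of the algorithms assumes faithfulness.

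## 1 Introduction

A causal graph records which variables respond when another is manipulated. Without experiments, conditional independences determine this graph only up to Markov equivalence. *Additive noise models* (ANMs) remove the ambiguity: outside exceptional cases, regression leaves an independent residual only in the causal direction [3, 4, 5].

Algorithms built on this asymmetry have two costs, the number of tests and the number of variables in each test. Hiremath, Maasch, Gao, Ghosal and Gan [1] address both by local search. Assuming faithfulness, they give hierarchical sorting algorithms with $O(d^3)$ tests. On $n$ samples, their linear algorithm LHTS takes time $O(d^3n^2)$ and their nonlinear algorithm NHTS takes time $O(d^3n^3)$. NHTS runs fewer large regressions than its predecessors, but its largest one has $\Theta(d)$ covariates even on a chain. They leave sample complexity open.

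**Contributions** Let $m$ be the number of edges and $q$ a bound on the in-degree.

- We sort any linear non-Gaussian model with $O(d\log d)$ bivariate tests, in time $O(n^2d\log d)$. The number of tests is optimal (Theorems 3.3 and 3.4).
- We recover the sort and the graph of an ANM with linear, nonlinear or mixed mechanisms from $O(d+m\log(2d^2/m))$ residual tests. This is optimal for graph recovery at every $m\ge d$ (Theorems 4.3 and 5.2).
- For fixed $q$, we determine the trade-off between the size and the number of residual tests, up to constant factors (Theorems 4.3 and 4.4).
- We prove an $O(\log d)$ sample bound for nonparametric ANMs. The required separation between true and false hypotheses is derived, uniformly in the depth and out-degree of the graph (Theorem 6.4).

| Method | Mechanisms | Tests | Largest nonparametric regression |
|---|---|---|---|
| LHTS [1]; also [6, 7] | linear | $O(d^3)$ | none |
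| **Theorem 3.3** | linear | $O(d\log d)$ | none |
| NHTS [1] | nonlinear | $O(d^3)$ | $\Theta(d)$ |
| RESIT [3] | mixed | $\Theta(d^2)$ | $d-1$ |
| **Theorem 4.3(a)** | mixed | $O(d+m\log(2d^2/m))$ | $d-1$ |
| **Theorem 4.3(b)**, fixed $q$ | mixed | $O(d(d/k)^q+d\log d)$ | $k/2$ |

**Organization** Section 2 fixes notation. Sections 3 and 4 treat the linear and nonlinear settings, Section 5 treats edges, and Section 6 gives the sample bound. Proofs are in the appendices.

**Related Work** The closest work falls into two groups: ordering algorithms and statistical guarantees.

In the linear setting, ICA-LiNGAM [5] solves a nonconvex problem instead of running tests, and DirectLiNGAM [6] uses cubically many pairwise tests. Zhao, He and Wang [7] recognize leaves from precision-matrix residuals without faithfulness, and recompute these residuals after every layer. We show that one set of such residuals already encodes the whole ancestral order. For general ANMs, RESIT [3, 21] recognizes a leaf by regressing it on all remaining variables. LoSAM [2] extends the approach of [1] to mixed mechanisms; it assumes faithfulness and begins by testing all pairs. Bounds on the number of conditional independence tests needed for the Markov equivalence class appear in [13].

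Small adjustment sets and high-dimensional sample bounds are known for linear models under separation assumptions [8, 9]. Nonlinear guarantees use Gaussian noise [10, 12] or conditions on residual variances [11]. We know of no earlier logarithmic sample bound for nonparametric ANMs with general noise.

We borrow several devices. Our worklist is Kahn's [14], and avoiding repeated tests after a vertex is removed also appears in [15]. The two-pass search follows the Boyer–Moore majority vote [16]. Binary splitting comes from group testing [17], and our hard instance is a continuous form of the parity obstruction to learning juntas [18]. The reduction to a bivariate problem at an extremal vertex adapts the identifiability proof in [3].

## 2 Preliminaries

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $V=\{1,\dots,d\}$, $d\ge2$ and $m=|E|$. We write $\mathrm{Pa}(j)$, $\mathrm{Ch}(j)$ and $\mathrm{An}(j)$ for the parents, children and proper ancestors of $j$, and $x_S=(x_i)_{i\in S}$. A set $A$ is *ancestral* if it contains the parents of its members. A *leaf of $A$* is a member with no child in $A$.

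**Definition 2.1 (Hierarchical sort [1]).** Set $\pi_L(j)=0$ if $j$ is a root, and $\pi_L(j)=1+\max_{i\in \mathrm{Pa}(j)}\pi_L(i)$ otherwise.

**Definition 2.2 (ANM).** An ANM on $G$ consists of equations $x_j=f_j(x_{\mathrm{Pa}(j)})+\varepsilon_j$ with mutually independent $\varepsilon_j$.

**Definition 2.3 (Residual test).** For $S,T\subseteq V\setminus\{j\}$, $\mathrm{Test}(j,S,T)$ *passes* if $x_j-g(x_S)$ is independent of $x_{S\cup T}$ for some measurable $g$. The test has $|S|$ *covariates* and *size* $|S\cup T|$.

If $x_j$ is integrable, one may take $g(x_S)=\mathbb E[x_j\mid x_S]$. A residual test is then one regression followed by one independence test.

Sections 3–5 follow the conventions of [1]: population quantities and test outcomes are exact, a bivariate test costs $O(n^2)$, and a residual test costs $O(n^3)$. Running times there assume $n>d$. Lower bounds concern the worst-case number of tests made by a randomized algorithm that sees only test outcomes and succeeds with probability at least $2/3$.

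## 3 Linear Setting

**Identifiability** Assume $x=Bx+\varepsilon$, where $b_{ij}\ne0$ exactly when $j\to i$. The noises are centered and non-Gaussian, with finite positive variances. Such a model is called a LiNGAM [5].

**Ancestral Relations and Pooled Tests** Let $\Sigma$ be the covariance of $x$, and put $y=\Sigma^{-1}x$. Up to scale, $y_j$ is the least-squares residual of $x_j$ on all other variables. For $j\ne i$, write $j\rightsquigarrow i$ if $y_j$ and $x_i$ are dependent. This relation lies between parenthood and ancestry, and it can be tested in groups (proofs in Appendix A.1).

**Lemma 3.1 (Ancestor Test).** If $j\in\mathrm{Pa}(i)$, then $j\rightsquigarrow i$. If $j\rightsquigarrow i$, then $j\in \mathrm{An}(i)$.

**Lemma 3.2 (Pooling).** Draw independent standard Gaussian weights $u_j$, fix them, and put $\bar y_S=\sum_{j\in S}u_jy_j$. For almost every draw, the following holds for all $i$ and all $S\not\ni i$: the variables $x_i$ and $\bar y_S$ are dependent if and only if $j\rightsquigarrow i$ for some $j\in S$.

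**Pooled Hierarchical Sort** These lemmas allow a depth-first search in which each step is a binary search.

> **Algorithm 1: Pooled Hierarchical Sort**
>
> **Stage 1: Residuals.** Compute $y$ and draw $u$. While some vertex $i$ is unmarked, call Visit$(i)$, which marks $i$ and runs Stages 2 and 3.
>
> **Stage 2: Ancestors.** While $x_i$ depends on $\bar y_S$, where $S$ is the current set of unmarked vertices, halve $S$ repeatedly to find $j\in S$ with $j\rightsquigarrow i$, and call Visit$(j)$.
>
> **Stage 3: Layer.** Let $F_\ell$ be the set of vertices already assigned a layer $\ge\ell$. By binary search, assign to $i$ the least $\ell\in\{0,\dots,d-1\}$ such that $x_i$ is independent of $\bar y_{F_\ell}$.

We prove correctness in Appendix A.2 and optimality in Appendix A.3.

**Theorem 3.3.** For every LiNGAM, Algorithm 1 returns $\pi_L$ with probability one. It uses at most $2d(1+\lceil\log_2d\rceil)$ bivariate independence tests and time $O(n^2d\log d)$.

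**Theorem 3.4.** Finding $\pi_L$ from tests with binary outcomes requires at least $\log_2(2\,d!/3)=\Omega(d\log d)$ tests, even when $G$ is a chain.

## 4 Nonlinear Setting

**Identifiability** We now allow any mixture of mechanisms that satisfies the following condition. It follows from the restricted ANM conditions of [3], which [1] adopts (see Appendix B.1).

**Condition 4.1.**

1. Each noise has a positive density on $\mathbb R$.
2. Each $f_j$ is continuous and depends on each of its arguments.
3. Let $i\to c$ be an edge, and let $U\subseteq V\setminus\{i,c\}$ be a set of non-descendants of $c$ containing $\mathrm{Pa}(c)\setminus\{i\}$. Then $\mathrm{Test}(i,U\cup\{c\},\emptyset)$ fails.

**Small Witnesses** Fix an ancestral set $A$, a vertex $j\in A$ and a set $S\subseteq A\setminus\{j\}$. Call $(j,S)$ *valid* if $j$ is a leaf of $A$ and $\mathrm{Pa}(j)\subseteq S$. Our key lemma says that $q$ further variables always suffice to expose an invalid pair (proof in Appendix B.2).

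**Lemma 4.2 (Small Witness).** Assume Condition 4.1 and in-degree at most $q$. Let $T$ range over subsets of $A\setminus\{j\}$.

- **(W1)** If $(j,S)$ is valid, then every $\mathrm{Test}(j,S,T)$ passes.
- **(W2)** Otherwise there is $T^*\subseteq A\setminus\{j\}$ with $|T^*|\le q$ such that $\mathrm{Test}(j,S,T)$ fails whenever $T^*\subseteq S\cup T$. If $j$ is a leaf of $A$, one may take $T^*=\mathrm{Pa}(j)$.

The intuition is as follows. Among one child of $j$ and the covariates that the regression really uses, look at the last vertex. If it is a child of $j$, an independent residual would reverse that edge. If it is not, it carries no information about $x_j$ once its parents are known, so the regression could not have used it.

**Witness Hierarchical Sort** A *cover* is a family $\mathcal C$ of subsets of $V$ such that every set of at most $q$ vertices lies in some member. Trying all pairs $(S,T)$ from a cover would cost $|\mathcal C|^2$ tests for each candidate leaf. Two passes suffice, because a valid pair is never discarded.

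> **Algorithm 2: Witness Hierarchical Sort**
>
> Set $A=V$ and $\mathrm{List}=V$. While List is nonempty, remove some $j$ from it and run Stages 1–3, with $T_C=(C\cap A)\setminus\{j\}$.
>
> **Stage 1: Nominate.** Set $S=\emptyset$. For each $C\in\mathcal C$ in turn, if $\mathrm{Test}(j,S,T_C)$ fails, replace $S$ by $T_C$.
>
> **Stage 2: Confirm.** Run $\mathrm{Test}(j,S,T_C)$ for all $C\in\mathcal C$. If any test fails, skip Stage 3.
>
> **Stage 3: Remove.** Find $\mathrm{Pa}(j)\subseteq S$ by Algorithm 3. Delete $j$ from $A$ and add $\mathrm{Pa}(j)$ to the set List.
>
> **Stage 4: Obtain Sort.** When List is empty, compute $\pi_L$ from the parent sets.

The next two theorems give the cost and show that it cannot be lowered (proofs in Appendices B.3 and B.4). We read $m\log(2d^2/m)$ as $0$ when $m=0$.

**Theorem 4.3.** Under Condition 4.1, Algorithm 2 returns $G$ and $\pi_L$ for every cover.

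- **(a)** With $\mathcal C=\{V\}$, it needs no in-degree bound and uses $O(d+m\log(2d^2/m))$ residual tests.
- **(b)** Given an in-degree bound $q\ge1$ and an integer $2q\le k<d$, there is a cover for which it uses
$$O\big(qd\,(5ed/k)^q+qd\log d\big)$$
residual tests. Each has size at most $k$ and at most $k/2$ covariates.

For bounded in-degree, (a) gives time $O(n^3d\log d)$. Taking $k=2q$ in (b) gives $O(d^{q+1})$ regressions with at most $q$ covariates each, however large the Markov blankets are.

**Theorem 4.4.** Let $1\le q\le k<d$. Finding $\pi_L$ for all ANMs that satisfy Condition 4.1 and have in-degree at most $q$, using residual tests of size at most $k$, requires at least
$$\max\left\{\frac{d}{3(q+1)}\Big(\frac{d-1}{k}\Big)^q,\ \log_2\frac{2\,d!}{3}\right\}$$
tests.

This matches Theorem 4.3(b) within a factor $2^{O(q)}$.

## 5 Edge Discovery

The pruning algorithm ED of [1] tests an edge $i\to j$ by conditioning on parents of $i$ and on the parents of $j$ that come after $i$. We cannot use this rule, because it can open a collider. Take the order $1,2,3,4$ with edges $1\to3$, $2\to3$, $1\to4$ and $3\to4$. The pair $(2,4)$ is tested given $\{3\}$, which activates the path $2\to3\leftarrow1\to4$. In a faithful model, the rule therefore reports the absent edge $2\to4$.

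We instead search inside a valid pair $(j,S)$. By (W1) and (W2), for $Q\subseteq S$, $\mathrm{Test}(j,S\setminus Q,Q)$ passes exactly when $Q$ contains no parent of $j$.

> **Algorithm 3: Parent Splitting**
>
> Call Split$(S)$, where Split$(Q)$ is defined as follows. If $\mathrm{Test}(j,S\setminus Q,Q)$ passes, return $\emptyset$. Otherwise, if $|Q|=1$, return $Q$. Otherwise, halve $Q$ and return the union of Split applied to the two halves.

The proofs of the following results are in Appendix C.

**Lemma 5.1 (Parent Splitting).** For a valid pair, Algorithm 3 returns $\mathrm{Pa}(j)$. Running it once for every vertex uses $O(d+m\log(2d^2/m))$ tests.

**Theorem 5.2.** For $d\le m\le\binom d2$, recovering $G$ among ANMs that satisfy Condition 4.1 and have at most $m$ edges requires $\Omega(m\log(2d^2/m))$ tests with binary outcomes.

## 6 Finite-Sample Guarantees

**Setup** To obtain a guarantee that is uniform over graphs, we impose identifiability on one equation at a time.

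**Definition 6.1 (One-way pairs and libraries).** Let $f:\mathbb R^r\to\mathbb R$ be continuous and depend on each argument, and let $p$ be a positive continuous density. Consider any random vector $z\in\mathbb R^s$, $s\ge r$, with an almost everywhere positive density. Put $w=f(z_1,\dots,z_r)+\varepsilon$, where $\varepsilon\sim p$ is independent of $z$.

The pair $(f,p)$ is *one-way* if there are no such $z$, index $i\le r$ and measurable $g$ for which $z_i-g(z_{-i},w)$ is independent of $(z_{-i},w)$.

A *library* $\mathcal L$ is a compact set of one-way pairs with $0\le r\le q$. Compactness means that every sequence has a subsequence of constant arity along which $f$ and $p$ converge locally uniformly to a pair in $\mathcal L$.

An ANM built from one-way pairs satisfies Condition 4.1. The next lemma supplies such pairs (proof in Appendix D.1). Related facts are known for smooth input densities [4, 19], but we need them without smoothness.

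**Lemma 6.2 (One-Way Pairs).** A pair $(f,p)$ as above is one-way in each of these cases:

1. on every axis-parallel line, $f$ has the same finite limit at both ends, and $p$ is arbitrary;
2. $f$ is bounded and $p$ is Gaussian.

For example, fix $\Lambda,\beta>0$. Take all $\Lambda$-Lipschitz functions $f$ with $|f|\le1$ such that, for each argument, changing that argument alone can change $f$ by at least $\beta$ within $[-1,1]^r$. With standard Gaussian noise, these functions form a library by the Arzelà–Ascoli theorem. If we also require $|f(z)|\le\Lambda/(1+\|z\|)$, any finite set of positive continuous noise densities may be used.

Let $\mathcal M(\mathcal L,K)$ be the class of ANMs, on any number of vertices, whose equations come from $\mathcal L$ and which satisfy $\Pr(|x_j|>t)\le K/t$ for all $j$ and $t>0$. In the examples, this tail bound holds for some $K$ whenever the noises have finite means.

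**Uniform Separation** Let $\phi$ be the feature map of the kernel $e^{-\|a-b\|^2/2}$. We measure dependence by the square root of HSIC [20]:
$$H(a,b)=\big\|\mathbb E[\phi(a)\otimes\phi(b)]-\mathbb E\phi(a)\otimes\mathbb E\phi(b)\big\|.$$
A *library function of $x_S$* is a mechanism from $\mathcal L$ applied to distinct coordinates of $x_S$. A witness involves a bounded number of variables, so compactness makes it quantitative (proof in Appendix D.2).

**Lemma 6.3 (Uniform Witness).** There is $\tau=\tau(\mathcal L,K)>0$ with the following property. In any model in $\mathcal M(\mathcal L,K)$, let $(j,S)$ be invalid for an ancestral set $A$, with $|S|\le q$. Then there is $T^*\subseteq A\setminus\{j\}$ with $|T^*|\le q$ such that
$$H\big(x_j-g(x_S),\,x_{S\cup T^*}\big)\ge\tau$$
for every library function $g$ of $x_S$. If $j$ is a leaf of $A$, one may take $T^*=\mathrm{Pa}(j)$.

This yields our sample bound (proof in Appendix D.3).

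**Theorem 6.4.** Fix $q\ge1$, $\mathcal L$ and $K$. There are a constant $C_0$ and an implementation of the tests such that the following holds for every model in $\mathcal M(\mathcal L,K)$ with $d>q$ vertices and every $\delta\in(0,1)$. From
$$n\ge C_0\log(d/\delta)$$
independent samples, Algorithm 2 returns $G$ and $\pi_L$ with probability at least $1-\delta$, in time $O(d^{q+1}n^2)$.

Conversely, suppose $\mathcal L$ contains the constant $0$ and a bounded unary mechanism, both with standard Gaussian noise. Then every estimator needs $\Omega(\log d)$ samples to find $\pi_L$ with probability $2/3$.

**Discussion** For bounded in-degree, neither quadratically many tests nor high-dimensional regressions are individually necessary, and Theorem 4.4 gives the price of trading one for the other. Two questions remain. The first bound in Theorem 4.4 uses unfaithful models when $q\ge2$, so faithfulness may permit a better trade-off. Also, $\tau$ and $C_0$ come from compactness and are not explicit, and the tests in Theorem 6.4 depend on $\mathcal L$ and $K$. We make no empirical claims.

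## Appendix A: Proofs for the Linear Setting

### A.1 Proofs of Lemmas 3.1 and 3.2

The *support* of a linear form $\sum_v a_v\varepsilon_v$ is $\{v:a_v\ne0\}$. The Darmois–Skitovich theorem (see [7, Lemma 1]) states that if two linear forms in independent variables are independent, then every variable in both supports is Gaussian. In a LiNGAM, two forms are therefore independent exactly when their supports are disjoint.

Let $\sigma_j^2=\mathrm{Var}(\varepsilon_j)$ and $D=\mathrm{diag}(\sigma_j^2)$. Then $\Sigma^{-1}=(I-B)^\top D^{-1}(I-B)$, so
$$y_j=\frac{\varepsilon_j}{\sigma_j^2}-\sum_{c\in \mathrm{Ch}(j)}\frac{b_{cj}\,\varepsilon_c}{\sigma_c^2}.$$
Thus $y_j$ has support $\{j\}\cup\mathrm{Ch}(j)$. The support of $x_i$ contains $i$ and lies in $\{i\}\cup\mathrm{An}(i)$.

If $j\to i$, both supports contain $i$. If the supports meet and $j\neq i$, then $j$ or a child of $j$ lies in $\{i\}\cup\mathrm{An}(i)$, so $j\in\mathrm{An}(i)$. This proves Lemma 3.1.

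The coefficient of $\varepsilon_v$ in $\bar y_S$ is linear in $u$. It vanishes identically only if $v$ is outside the support of every $y_j$ with $j\in S$. There are finitely many pairs $(v,S)$, so almost surely the support of each $\bar y_S$ is the union of those supports. This proves Lemma 3.2. ∎

### A.2 Proof of Theorem 3.3

We induct on the order in which layers are assigned. A recursive call always moves to an ancestor. Hence, when Visit$(i)$ reaches Stage 3, every other marked vertex without a layer is a descendant of $i$.

At that point every $j\rightsquigarrow i$ is marked, by Lemma 3.2. Such a $j$ is an ancestor of $i$, so it already has a layer, which is correct by induction. Stage 3 therefore returns $0$ if there is no such $j$, and $1+\max_{j\rightsquigarrow i}\pi_L(j)$ otherwise. By Lemma 3.1, this equals $\pi_L(i)$.

The loop condition in Stage 2 is false once for each vertex and true once for each recursive call. This accounts for at most $2d$ tests. There are at most $2d$ binary searches, each using at most $\lceil\log_2d\rceil$ tests.

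Computing $y$ takes time $O(nd^2+d^3)$. Forming and testing one pooled variable takes time $O(nd+n^2)$. Since $n>d$, the total is $O(n^2d\log d)$. ∎

### A.3 Proof of Theorem 3.4

Once its random bits are fixed, an algorithm making at most $t$ binary tests has at most $2^t$ outputs. Averaging over $N$ instances with distinct correct answers gives
$$2^t\ge 2N/3.\tag{1}$$
The $d!$ directed chains have distinct sorts. ∎

## Appendix B: Assumptions and Proofs for the Nonlinear Setting

We call a random vector *full* if it has an almost everywhere positive density. Marginals of full vectors are full. By Condition 4.1(1), $x$ is full.

### B.1 Identifiability

A restricted ANM [3] has positive noise densities and smooth mechanisms that are nonconstant in each argument. In addition, for every $i,c,U$ as in Condition 4.1(3), there is a value of $x_U$ at which the conditional model for $(x_i,x_c)$ violates the differential equation of [4]. By [4, Theorem 1], that conditional model admits no ANM from $x_c$ to $x_i$. This pointwise condition refers to continuous versions of the densities.

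Suppose $\mathrm{Test}(i,U\cup\{c\},\emptyset)$ passed. Then almost all conditional laws of $x_i$ given $(x_U,x_c)$ would be translates of one law. The translates of a law form a weakly closed set, so by continuity this would hold for all values of $(x_U,x_c)$. That gives a reverse ANM at every value of $x_U$, a contradiction. Hence restricted ANMs satisfy Condition 4.1.

### B.2 Proof of Lemma 4.2

We prove a local statement that will also apply to limits of models. Let $W$ be a finite ordered set and let $x_W$ be full. Call $v\in W$ *explained* if $x_v=f_v(x_{\mathrm{Pa}(v)})+\varepsilon_v$, where:

- $\mathrm{Pa}(v)\subseteq W$ precedes $v$;
- $f_v$ is continuous and depends on each argument;
- $\varepsilon_v$ is independent of the vector of coordinates preceding $v$.

**Lemma B.1.** Let $j\in W$ and $S\subseteq W\setminus\{j\}$.

1. Suppose $j$ is last and explained, and $\mathrm{Test}(j,S,\mathrm{Pa}(j))$ passes. Then $\mathrm{Pa}(j)\subseteq S$.
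2. Suppose $c\in W$, every $v\in S\cup\{c\}$ is explained, and $j\in\mathrm{Pa}(c)$. Put
$$T_v=(\{v\}\cup\mathrm{Pa}(v))\setminus(S\cup\{j\}),$$
and suppose $\mathrm{Test}(j,S,T_v)$ passes for every $v\in S\cup\{c\}$. Then there are $v\in S\cup\{c\}$ with $j\in\mathrm{Pa}(v)$ and a set $U\not\ni j$ preceding $v$ such that $U\supseteq\mathrm{Pa}(v)\setminus\{j\}$ and $\mathrm{Test}(j,U\cup\{v\},\emptyset)$ passes.

*Proof.* For $U\not\ni j$, let $\mu_U$ be the conditional median of $x_j$ given $x_U$. By fullness it is almost surely unique. We use two facts.

- **(F1)** If $x_j-g(x_U)$ is independent of $x_U$, then $g(x_U)-\mu_U$ is almost surely constant. Indeed, the conditional law of $x_j$ is a fixed law shifted by $g(x_U)$.
- **(F2)** If $g(x_P)=h(x_U)$ almost surely, then $g(x_P)$ is almost surely a function of $x_{P\cap U}$. Indeed, the identity holds Lebesgue almost everywhere, and Fubini's theorem lets us fix the coordinates in $U\setminus P$.

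*Part 1.* Let $g$ be the function supplied by the test. Both $x_j-g(x_S)$ and $x_j-f_j(x_{\mathrm{Pa}(j)})$ are independent of $x_{S\cup \mathrm{Pa}(j)}$. By (F1) and (F2), $f_j$ agrees almost everywhere with a function of $x_{\mathrm{Pa}(j)\cap S}$. By continuity it ignores its other arguments, so $\mathrm{Pa}(j)\subseteq S$.

*Part 2.* By (F1), one function $g$ serves in all the tests. Choose an inclusion-minimal $S_0\subseteq S$ such that $g(x_S)$ is almost surely a function $g_0(x_{S_0})$. Let $v$ be the last element of $S_0\cup\{c\}$, and put
$$U=(S_0\cup\mathrm{Pa}(v))\setminus\{j,v\}.$$
All of $U$ precedes $v$. So does $j$, since it precedes $c$. Also $S_0\subseteq U\cup\{v\}\subseteq S\cup T_v$. Therefore
$$x_j-g_0(x_{S_0})\ \text{ is independent of }\ x_{U\cup\{v\}}.\tag{2}$$
If $j\in\mathrm{Pa}(v)$, this is the conclusion.

Suppose instead that $j\notin\mathrm{Pa}(v)$. Then $v\ne c$, so $v\in S_0$. Moreover $\mathrm{Pa}(v)\subseteq U$, and $\varepsilon_v$ is independent of $(x_U,x_j)$. Hence $x_j$ and $x_v$ are conditionally independent given $x_U$, and so $\mu_{U\cup\{v\}}=\mu_U$.

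By (2) and (F1), $g_0(x_{S_0})$ is then almost surely a function of $x_U$. By (F2), it is a function of $x_{S_0\setminus\{v\}}$. This contradicts the minimality of $S_0$. ∎

*Proof of Lemma 4.2.* A leaf $j$ of the ancestral set $A$ has no descendant in $A$. Thus $\varepsilon_j$ is independent of $x_{A\setminus\{j\}}$, and $g=f_j$ proves (W1).

For (W2), enlarging $S\cup T$ with $S$ fixed preserves failure, so it suffices to find one failing set $T^*$. Take $W=A$ in a topological order, so that every vertex is explained.

If $j$ is a leaf, choose the order with $j$ last. Lemma B.1(1) shows that $T^*=\mathrm{Pa}(j)$ works.

Otherwise, choose a child $c\in A$ of $j$. The conclusion of Lemma B.1(2) contradicts Condition 4.1(3), so some $\mathrm{Test}(j,S,T_v)$ fails. We have $T_v\subseteq A\setminus\{j\}$ because $A$ is ancestral. Finally $|T_v|\le q$, because its definition removes $v$ if $v\in S$ and removes $j$ if $v=c$. ∎

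### B.3 Proof of Theorem 4.3

The argument uses only (W1) and (W2).

**Stages 1 and 2.** Assume $A$ is ancestral. If the nominated pair is invalid, some $T_C$ contains its witness, and Stage 2 rejects it.

If $j$ is a leaf, consider a step of Stage 1 with $T_C\supseteq\mathrm{Pa}(j)$. Either $(j,S)$ is already valid, or the test fails by (W2) and the new pair $(j,T_C)$ is valid. By (W1), all later tests in both stages pass. So Stage 3 is reached exactly when $j$ is a leaf, and always with a valid pair.

**The outer loop.** We maintain that $A$ is ancestral and that List is a subset of $A$ containing all its leaves. Discarding a non-leaf from List preserves this. When a leaf $j$ is deleted, $A$ stays ancestral and only parents of $j$ can become leaves. These parents are found by Lemma 5.1 and added to List.

There are at most $d+m$ insertions into List, so the loop ends. At that point $A$ has no leaf and is therefore empty. Hence every parent set has been found, and the number of tests is at most
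$$2|\mathcal C|(d+m)+O\big(d+m\log(2d^2/m)\big).\tag{3}$$

**Choice of cover.** The family $\{V\}$ is a cover for every $q$, which gives (a).

For (b), put $b=\lfloor k/(2q)\rfloor\ge k/(4q)$. Partition $V$ into $h=\lceil d/b\rceil$ blocks of size at most $b$, so that $q\le h\le5qd/k$. The unions of $q$ blocks form a cover whose members have size at most $k/2$, and
$$|\mathcal C|=\binom hq\le(5ed/k)^q.$$
Substituting this and $m\le qd$ into (3) proves (b). ∎

### B.4 Proof of Theorem 4.4

By Lemma 6.2, every DAG carries an ANM satisfying Condition 4.1: use $f_j(z)=e^{-\|z\|^2}$ and Gaussian noise. Applying (1) to chains gives the second bound.

For the first bound, let $\theta$ be uniform on $[0,1]$ and let $Z$ be an independent standard Gaussian. Let $p_0$ and $F$ be the density and distribution function of $\cos(2\pi\theta)+Z$. In the edgeless model $M_0$, all variables are independent with density $p_0$.

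For $J\subseteq V$ of size $q+1$ with largest element $c$, obtain $M_J$ by replacing the equation for $x_c$ with
$$x_c=\cos\Big(2\pi\sum_{i\in J\setminus\{c\}}F(x_i)\Big)+Z.$$
This model satisfies Condition 4.1 by Lemma 6.2, and its sort differs from that of $M_0$.

In $M_J$, omitting any one member of $J$ leaves independent variables with density $p_0$. This is clear for $c$. If a parent $i$ is omitted, then $F(x_i)$ makes the sum uniform modulo $1$, conditionally on all other roots.

Vertices outside $J$ are isolated. Hence $x_j$ is independent of $x_{S\cup T}$, and $\mathrm{Test}(j,S,T)$ passes, unless $j\in J$ and $J\setminus\{j\}\subseteq S\cup T$. A given test of size at most $k$ therefore fails for at most $\binom kq$ sets $J$.

Suppose the algorithm makes at most $t$ tests. Fix its random bits and run it on $M_0$, where every test passes. The run is identical on all but $t\binom kq$ of the models $M_J$. For uniformly random $J$, the error probability on $M_J$ is thus at least $\frac23-t\binom kq/\binom d{q+1}$. This must be at most $1/3$, so
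$$t\ge\frac{\binom d{q+1}}{3\binom kq}=\frac d{3(q+1)}\prod_{i=0}^{q-1}\frac{d-1-i}{k-i}\ge\frac d{3(q+1)}\Big(\frac{d-1}k\Big)^q.\qquad∎$$

## Appendix C: Proofs for Edge Discovery

*Proof of Lemma 5.1.* Induction on $|Q|$ shows that Split$(Q)$ returns $Q\cap\mathrm{Pa}(j)$.

Let $r_j=|\mathrm{Pa}(j)|$. The sets at depth $t$ of the recursion are disjoint, and only those containing a parent are split. The number of tests is therefore at most
$$1+2\sum_{t=0}^{\lceil\log_2d\rceil}\min(2^t,r_j)=O\big(1+r_j\log(2d/r_j)\big).$$
Summing over $j$, with $\sum_jr_j=m$ and the concavity of $r\log(2d/r)$, gives the claim. ∎

*Proof of Theorem 5.2.* Fix a vertex order and let $N=\binom d2$. As in Appendix B.4, every set of forward edges is realized by an admissible model.

If $m\le N/2$, there are at least $(N/m)^m$ such graphs with $m$ edges, and $2d^2/m\le8N/m\le(N/m)^4$. If $m>N/2$, there are at least $2^{N-1}$ such graphs with at most $m$ edges, and $2d^2/m\le16$. In both cases (1) gives the claim. ∎

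## Appendix D: Proofs for the Finite-Sample Guarantees

### D.1 Proof of Lemma 6.2

Suppose $z_i-g(z_{-i},w)$ is independent of $(z_{-i},w)$. The values of $z_{-i}$ at which $f$ is nonconstant in $z_i$ form a nonempty open set. By Fubini's theorem, we can fix one of them with the following properties. The section $\psi$ of $f$ is bounded, continuous and nonconstant. The conditional density $\eta$ of $z_i$ is almost everywhere positive. For almost every $y$, the densities
$$\rho_y(x)=\frac{\eta(x)\,p(y-\psi(x))}{\gamma(y)},\qquad \gamma(y)=\int\eta(x)\,p(y-\psi(x))\,dx,$$
are translates of one density.

The map $y\mapsto\rho_y$ is continuous in $L^1$, so the last property holds for every $y$. Thus $\rho_y(x)=\rho_0(x-a(y))$, with $a(0)=0$. The function $a$ is continuous, because the unique median of $\rho_y$ is continuous in $y$. For every $y$ and almost every $x$,
$$\frac{\rho_0(x-a(y))}{\rho_0(x)}=\frac{p(y-\psi(x))}{p(-\psi(x))}\cdot\frac{\gamma(0)}{\gamma(y)}.\tag{4}$$

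*Case 1.* Let $\psi(x)\to\ell$ as $|x|\to\infty$. For fixed $y$, the right side of (4) has the same limit $\kappa$ at both ends. We claim that $\kappa=1$.

This is clear if $a(y)=0$. Otherwise, for $t\in\mathbb Z$, let $I_t>0$ be the $\rho_0$-mass between $ta(y)$ and $(t+1)a(y)$. Then $I_{t-1}/I_t\to\kappa$ as $t\to\pm\infty$. Summability at $+\infty$ forces $\kappa\ge1$, and summability at $-\infty$ forces $\kappa\le1$.

Hence $\gamma(y)$ is proportional to $p(y-\ell)$. Both are densities, so they are equal. Since $\gamma$ is the density of $\psi(z_i)+\varepsilon$, the characteristic function of $\psi(z_i)-\ell$ equals $1$ near the origin. So $\psi$ is constant, a contradiction.

*Case 2.* Let $\sigma^2$ be the noise variance. The logarithm of the right side of (4) is $y\psi(x)/\sigma^2$ plus a function of $y$. Since $\psi$ is nonconstant, $a$ is injective, so its range contains a neighborhood of $0$.

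For small $t\ne0$, choose $y\ne0$ and $y'$ with $a(y)=t$ and $a(y')=2t$. Multiply (4) at $x$ and at $x-t$, and compare the product with (4) for $y'$. This gives
$$y\psi(x)+y\psi(x-t)=y'\psi(x)+\text{const}.$$
By continuity, $\psi(x-t)=\lambda\psi(x)+\text{const}$ for all $x$ and some $\lambda$. Comparing $\sup-\inf$ on the two sides gives $|\lambda|=1$. Then $\psi(x-2t)-\psi(x)$ is constant, and boundedness makes it zero. So $\psi$ has arbitrarily small periods and is constant, a contradiction. ∎

### D.2 Proof of Lemma 6.3

The Gaussian kernel is characteristic, so $H=0$ exactly under independence. Also, $H$ is continuous under weak convergence of the joint law, because $H^2$ is a linear combination of expectations of bounded continuous functions of independent copies.

Suppose the lemma is false. For each $\nu\in\mathbb N$, take a model and a triple $(A,j,S)$ that violate it for $\tau=1/\nu$. Order $A$ topologically, with $j$ last if $j$ is a leaf.

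- If $j$ is a leaf, put $\Gamma=\{j\}$ and $T_j=\mathrm{Pa}(j)$.
- Otherwise, choose a child $c\in A$, put $\Gamma=S\cup\{c\}$, and define $T_v$ as in Lemma B.1.

Each $T_v$ is a permitted choice of $T^*$. So for every $v\in\Gamma$ there is a library function $g_v^\nu$ with
$$H\big(x_j^\nu-g_v^\nu(x_S^\nu),\,x^\nu_{S\cup T_v}\big)<1/\nu.\tag{5}$$

**Passing to a limit.** The set $W=\{j\}\cup S\cup\Gamma\cup\bigcup_{v\in\Gamma}\mathrm{Pa}(v)$ has size bounded in terms of $q$. After relabeling and passing to a subsequence, we may assume the following.

- The ordered set $W$, the objects $j,c,S,\Gamma$, and the argument lists of $f_v^\nu$ and $g_v^\nu$ for $v\in\Gamma$ do not depend on $\nu$.
- For each $w\in W$, the pair $(f_w^\nu,p_w^\nu)$ converges to some $(f_w,p_w)\in\mathcal L$. For each $v\in\Gamma$, $g_v^\nu$ converges locally uniformly to a continuous $g_v$.
- The vector $(x_W^\nu,\varepsilon_W^\nu)$ converges in law to some $(x_W,\varepsilon_W)$.

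For the last item, the tail bound makes $x_W^\nu$ tight, and Scheffé's lemma shows that $\varepsilon_w^\nu$ converges in law to the density $p_w$.

**The limit is full.** In each model, $\varepsilon_w^\nu$ is independent of the vector consisting of $x_w^\nu-\varepsilon_w^\nu$ and the earlier coordinates in $W$. Independence passes to weak limits. So, given the earlier coordinates, $x_w$ has a density that is a mixture of translates of $p_w$, and this density is positive. Hence $x_W$ is full.

**Contradiction.** Locally uniform convergence and tightness give $x_v=f_v(x_{\mathrm{Pa}(v)})+\varepsilon_v$ for $v\in\Gamma$, so these vertices are explained. They also let us pass to the limit in (5). Thus $\mathrm{Test}(j,S,T_v)$ passes in the limit for every $v\in\Gamma$.

In the leaf case, Lemma B.1(1) gives $\mathrm{Pa}(j)\subseteq S$, which contradicts invalidity. In the other case, Lemma B.1(2) shows that some $(f_v,p_v)\in\mathcal L$ is not one-way, with $z=(x_U,x_j)$ and $w=x_v$ in Definition 6.1. This is again a contradiction. ∎

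### D.3 Proof of Theorem 6.4

**A finite set of regressors.** We have $\|\phi(a)\|=1$ and $\|\phi(a)-\phi(a')\|\le|a-a'|$. Therefore
$$|H(a,b)-H(a',b)|\le2\,\mathbb E\min(|a-a'|,2).\tag{6}$$
Put $R=32qK/\tau$. By compactness, there is a finite set $\mathcal N$ of library mechanisms such that every library mechanism is within $\tau/16$, on $[-R,R]^r$, of a member of $\mathcal N$ with the same arity $r$.

Let $(j,S)$ be valid, and let $\tilde f\in\mathcal N$ approximate $f_j$. For every $U\subseteq A\setminus\{j\}$ we have $H(\varepsilon_j,x_U)=0$, so (6) gives
$$H\big(x_j-\tilde f(x_{\mathrm{Pa}(j)}),x_U\big)\le2\Big(\frac\tau{16}+\frac{2qK}R\Big)=\frac\tau4.\tag{7}$$

**The empirical test.** Use the cover consisting of all $q$-subsets, so that $|S|,|T|\le q$ in every test. Let $\widehat H$ denote $H$ evaluated at the empirical law. As in [21], we regress by minimizing dependence, and declare that $\mathrm{Test}(j,S,T)$ passes when
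$$\min_g\ \max_{U\subseteq S\cup T}\widehat H\big(x_j-g(x_S),x_U\big)\le\tau/2.$$
Here $g$ ranges over members of $\mathcal N$ applied to distinct coordinates of $x_S$. This range is nonempty, since the roots of the model have mechanisms of arity zero.

Counting an evaluation of a member of $\mathcal N$ as one operation, each test takes time $O(n^2)$. By (3), a correct run uses $O(d^{q+1})$ tests, and we abort any longer run.

**Concentration.** The mean of $n$ independent copies of a unit vector in a Hilbert space has expected distance at most $n^{-1/2}$ from its expectation. By McDiarmid's inequality, this distance exceeds $n^{-1/2}+s$ with probability at most $e^{-ns^2/2}$. Applying this to the three means in $\widehat H$ gives
$$\Pr\big(|\widehat H-H|>3(n^{-1/2}+s)\big)\le3e^{-ns^2/2}.$$

There are $O(d^{3q+1})$ triples $(j,g,U)$. Take $s=\tau/24$ and $C_0$ large enough. A union bound shows that, with probability at least $1-\delta$, all of them satisfy $|\widehat H-H|\le\tau/4$.

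On this event, (7) gives (W1) for the empirical test. Lemma 6.3 gives (W2), since $U=S\cup T^*$ yields $\widehat H\ge3\tau/4$ for every $g$. Appendix B.3 and Lemma 5.1 use only these two properties, so the output is correct.

**The lower bound.** Let $f$ be the bounded unary mechanism. For $i=2,\dots,d$, consider the model with standard Gaussian noise whose only edge is $1\to i$, with mechanism $f$. These $d-1$ models have distinct sorts. They have the same univariate marginals up to relabeling, so they all lie in $\mathcal M(\mathcal L,K)$ once $K\ge1+\|f\|_\infty$, which we take as part of the hypothesis of the converse.

Each has Kullback–Leibler divergence at most $\|f\|_\infty^2/2$ from the standard Gaussian law on $\mathbb R^d$. By Fano's inequality, the average success probability of any estimator is at most
$$\frac{n\|f\|_\infty^2/2+\log2}{\log(d-1)}.$$
Success probability $2/3$ therefore requires $n=\Omega(\log d)$. ∎
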